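# Optimal sparsity of kernel matrix algebras in orthonormal bases

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how far the samplet matrix algebra of Harbrecht, Multerer, Schenk and Schwab can be improved by changing its basis and its pattern. A format consists of an orthonormal basis and a fixed pattern on which the matrix coefficients are kept exactly. On $N=2^J$ quasi-uniform points in $[0,1]^d$, we require a fixed, sufficiently small error in the spectral norm, uniformly over a normalized class of asymptotically smooth, possibly nonstationary kernels of all correlation lengths. The least size of the pattern is of order $N\log\log N$ for kernel matrices, $N\log N$ for products of two of them, and $N^2$ for products of three and for regularized inverses. The first bound is attained by new samplets built from expander graphs. The S-format is therefore not the sparsest format for compression, but it is optimal for multiplication. Its operation counts, $N\log^2N$ for the classical formatted product and $N^{3-3/d}$ for classical selected inversion when $d\ge2$, are also optimal among all formats of this accuracy.

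## 1. Introduction

Samplets [11] carry the wavelet construction of Tausch and White [22] over to scattered data. They form an orthonormal basis which depends on the data sites but not on the kernel. For quasi-uniform sites, the matrix of an asymptotically smooth kernel is concentrated in this basis on a fixed pattern with $\mathcal O(N\log N)$ entries.

Harbrecht, Multerer, Schenk and Schwab [12] have built a matrix algebra on this *S-format*. Its distinguishing feature is that every operation is exact on the pattern. They describe the format as optimally sparse and prove that a product costs $\mathcal O(N\log^2N)$ operations. For selected inversion, they observe the rates $N^{3/2}$ and $N^2$ in dimensions two and three.

In this article, we ask whether another orthonormal basis or another pattern could do better. Both may depend on the data sites in any way. They must, however, serve all kernels of the class in Definition 2.1, whose correlation lengths range from the mesh size to the size of the domain. The error is fixed and is measured in the spectral norm.

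The answer depends on the number of factors the format has to accommodate. For one factor, the optimal number of entries is of order $N\log\log N$. It is attained on a cluster tree of rapidly growing arity, with two-scale matrices that are close to sparse ones. For two factors, $N\log N$ entries and $N\log^2N$ scalar multiplications are necessary in every orthonormal basis, and the S-format achieves both. For three factors, and for regularized inverses, a fixed fraction of all $N^2$ entries is necessary. We also prove the observed rates of selected inversion and show that no format improves them.

The bound $N\log N$ goes back to the standard form of Beylkin, Coifman and Rokhlin [2]. Their non-standard form has $\mathcal O(N)$ coefficients, but it is not the matrix of the operator in a basis. For suitable operators of fixed order, level-dependent compression in biorthogonal wavelet bases leaves $\mathcal O(N)$ entries [5], and Harbrecht and Rosi [13] have recently obtained this for kernel matrices on regular grids. The sparse factorizations of [21] adapt to the kernel. None of these results yields an orthonormal format with $o(N\log N)$ entries for our class.

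The closest lower bounds we know concern exact sparsity. Cheon and Shader [4] showed that an orthogonal matrix with a full row has at least of order $N\log N$ nonzero entries, as the Haar matrix does. Our construction shows that this obstruction disappears once a fixed error is allowed. Lower bounds for elimination on a given graph are classical [8, 14, 16], and nested dissection in wavelet coordinates was studied numerically in [10]. Our bound holds after every orthogonal change of basis.

The construction uses three known ideas: expanders approximate complete graphs [1, 17], contractions have orthogonal dilations [9], and paraproducts are controlled by Carleson's embedding theorem [6, 18].

Section 2 fixes the setting and states the main theorem. Section 3 treats compression, including the new basis and its optimality. Section 4 is devoted to multiplication and inversion, and Section 5 concludes. An estimate for triangular truncations is proved in Appendix A.

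We write $A\lesssim B$ if $A\le CB$, and $A\sim B$ if also $B\lesssim A$. Unless stated otherwise, constants depend only on $d$ and on the quasi-uniformity constants. The symbol $\|\cdot\|$ denotes the Euclidean or the spectral norm, and $|S|$ is the entrywise modulus of a matrix $S$. Random signs are independent and uniform.

## 2. Kernel matrices and sparse formats

### 2.1. Data sites and clusters

Let $X\subset\Omega=[0,1]^d$ consist of $N=2^J$ points. We assume that $X$ is *quasi-uniform*, that is, its fill distance and separation radius are both $\sim N^{-1/d}$.

We use cardinality balanced clustering. Starting from $\Omega$, each box is cut across its longest edge at the median of its sites, with ties broken arbitrarily. A cluster $\nu$ on level $j$ then has $m_j:=2^{J-j}$ sites and lies in a closed box $B_\nu$ with
$$\operatorname{diam}B_\nu\le h_j:=c_02^{-j/d},$$
compare [12, Lemma 3.4]. Indeed, while all edges exceed $CN^{-1/d}$, a box $B$ holds $\sim N|B|$ sites. The cut therefore leaves a fixed fraction of the longest edge on either side, and the aspect ratios stay bounded until the diameter is $\mathcal O(N^{-1/d})$.

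We set $\operatorname{dist}(\nu,\nu'):=\operatorname{dist}(B_\nu,B_{\nu'})$. Counting sites by volume gives two facts.

* **(G1)** A ball of radius $r\ge h_j$ meets $\mathcal O((r/h_j)^d)$ boxes of level $j$.
* **(G2)** If $\nu$ has level $j$ and $h_J\le r\le h_j$, then $\mathcal O(m_jr/h_j)$ sites lie within distance $r$ of $\partial B_\nu$.

By $\Pi_j$ we denote the orthogonal projection in $\mathbb R^X$ which averages over each cluster of level $j$.

### 2.2. Kernels

**Definition 2.1.** The class $\mathcal K$ consists of the matrices $K=[\kappa(x,y)]_{x,y\in X}$ where $\kappa$ is symmetric and continuous on $\Omega\times\Omega$, is $C^1$ off the diagonal, and satisfies
$$|\kappa(x,y)|+\|x-y\|\,\|\nabla_x\kappa(x,y)\|\le\omega(\|x-y\|),\qquad x\ne y,$$
for some nonincreasing majorant $\omega\ge0$ with
$$\omega(0)+N\int_0^\infty\omega(r)r^{d-1}\,dr\le1 .$$
The set of products of at most $r$ matrices from $\mathcal K$ is denoted by $\mathcal K^r$.

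The class is convex and symmetric. For each fixed $\theta>0$, monotonicity of $\omega$ gives
$$\sum_{j=0}^Jm_j\,\omega(\theta h_j)\lesssim1. \tag{2.1}$$
In particular, the absolute row sums of $K\in\mathcal K$ are $\mathcal O(1)$, and so is $\|K\|$.

The asymptotically smooth kernels of [12] have a constant majorant on $[0,\sqrt d]$, so that $K/N\in C\mathcal K$. A Matérn kernel of fixed smoothness and length scale $\ell\le1$ has the majorant $Ce^{-cr/\ell}$, while $\|K\|\gtrsim1+N\ell^d$. Hence $K/\|K\|\in C\mathcal K$ uniformly in $\ell$. For these kernels, accuracy on $\mathcal K$ means relative accuracy at every length scale.

### 2.3. Formats

**Definition 2.2.** A *format* $(U,\mathcal P)$ consists of an orthogonal matrix $U=[u_1,\dots,u_N]$ and a symmetric set $\mathcal P\subset\{1,\dots,N\}^2$ containing the diagonal. Let $A^U:=U^\top AU$, let $[\,\cdot\,]_{\mathcal P}$ set all entries outside $\mathcal P$ to zero, and put
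$$R(A):=A^U-[A^U]_{\mathcal P}.$$
The format has *accuracy $\varepsilon$* on a set of matrices if $\|R(A)\|\le\varepsilon$ for all $A$ in this set.

The formatted product of [12] performs one scalar multiplication for each triple counted by
$$\operatorname{mult}(\mathcal P):=\#\{(a,b,c):(a,b),(b,c),(a,c)\in\mathcal P\}.$$
Given an elimination order, let $c_a$ be the number of structurally nonzero entries in column $a$ of the Cholesky factor of a matrix with pattern $\mathcal P$. We define $\operatorname{chol}(\mathcal P)$ as the minimum of $\sum_ac_a^2$ over all orders. Up to a constant, this is the cost of the classical $LDL^\top$ factorization followed by selected inversion [15].

**Theorem 2.3.** *There is $\varepsilon_0>0$ such that the following holds for every fixed $\varepsilon\in(0,\varepsilon_0]$ and all sufficiently large $N=2^J$. The constants in the upper bounds depend on $\varepsilon$.*

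1. *Among formats with accuracy $\varepsilon$ on $\mathcal K$, we have $\min|\mathcal P|\sim N\log\log N$.*
2. *Among formats with accuracy $\varepsilon$ on $\mathcal K^2$, we have $\min|\mathcal P|\sim N\log N$ and $\min\operatorname{mult}(\mathcal P)\sim N\log^2N$.*
3. *Among formats with accuracy $\varepsilon$ on $\mathcal K^3$, we have $\min|\mathcal P|\sim N^2$. The same holds for the set of all $(K+\mu I)^{-1}$ with positive semidefinite $K\in\mathcal K$ and fixed $\mu>0$. In that case $\varepsilon_0$ also depends on $\mu$.*
4. *If $d\ge2$, then among formats with accuracy $\varepsilon$ on $\mathcal K$, we have $\min\operatorname{chol}(\mathcal P)\sim N^{3-3/d}$.*

*The S-format attains the orders in 2 and 4.*

Part 1 follows from Theorems 3.4 and 3.6, and part 2 from Proposition 3.2 and Theorem 4.1. Part 3 is Theorem 4.3. Part 4 follows from Propositions 3.2 and 4.4 and Theorem 4.5.

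## 3. Samplet matrix compression

### 3.1. The far field and the S-format

Let $K\in\mathcal K$, let $\nu$ have level $j$, and let $\operatorname{dist}(y,B_\nu)\ge\rho>0$. The mean value theorem yields
$$\big|\big((I-\Pi_j)K\big)_{xy}\big|\le\frac{h_j}{\rho}\,\omega(\rho),\qquad x\in\nu. \tag{3.1}$$
For clusters $\nu,\nu'$ of level $j$ at distance $r>0$, and for $\eta\ge1$, we put
$$\alpha(\nu,\nu'):=m_j\frac{h_j}{r}\,\omega(r/2),\qquad \alpha_j(\eta):=\max_\nu\sum_{\nu':\,\operatorname{dist}(\nu,\nu')\ge\eta h_j}\alpha(\nu,\nu').$$
When two kernels are involved, $\omega$ is the sum of their majorants.

**Lemma 3.1.** *For $K,K'\in\mathcal K$, the blocks belonging to $\nu\times\nu'$ satisfy*
$$\|(I-\Pi_j)K_{\nu\nu'}\|_F\le\alpha(\nu,\nu'),\qquad \|(I-\Pi_j)(KK')_{\nu\nu'}(I-\Pi_j)\|_F\lesssim\alpha(\nu,\nu').$$
*Moreover, $\sum_j\alpha_j(\eta)\lesssim1/\eta$.*

*Proof.* The first bound follows from (3.1). For the second, let $Z$ be the set of sites at distance at least $r/2$ from $B_\nu$, and write
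$$(KK')_{\nu\nu'}=K_{\nu Z}K'_{Z\nu'}+K_{\nu Z^c}K'_{Z^c\nu'}.$$
The absolute column sums of $K'$ are bounded. So by (3.1), the entries of $(I-\Pi_j)K_{\nu Z}K'_{Z\nu'}$ are $\lesssim h_j\omega(r/2)/r$. The sites in $Z^c$ have distance at least $r/2$ from $B_{\nu'}$, and the transposed argument applies to the second summand.

For the last claim, group the clusters $\nu'$ according to $h_{l+1}<r\le h_l$. By (G1), such a group has $\mathcal O(2^{j-l})$ members. With (2.1), we get
$$\sum_j\alpha_j(\eta)\lesssim\sum_lm_l\,\omega(h_{l+1}/2)\sum_{j:\,\eta h_j\le h_l}\frac{h_j}{h_l}\lesssim\frac1\eta.\qquad\square$$

We shall repeatedly use that the spectral norm of a block matrix is at most that of the matrix of its blockwise Frobenius norms. This bound survives the deletion of arbitrary entries.

In a samplet basis with a fixed number of vanishing moments, each $u_a$ is supported in a cluster $\nu_a$ of some level $j(a)$. Each cluster carries $\mathcal O(1)$ basis vectors, and those not belonging to the root have mean zero. The *S-format* has the pattern
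$$\mathcal P_\eta:=\{(a,b):\operatorname{dist}(\nu_a,\nu_b)<\eta\max(h_{j(a)},h_{j(b)})\}.$$
This is the pattern of [12], with the cluster diameters replaced by their nominal values.

**Proposition 3.2.** *For $\eta\ge2$, the S-format has accuracy $\mathcal O(1/\eta)$ on $\mathcal K^2$. With constants depending on $\eta$ and on the number of vanishing moments, $|\mathcal P_\eta|\lesssim N\log N$ and $\operatorname{mult}(\mathcal P_\eta)\lesssim N\log^2N$.*

*Proof.* Consider the discarded entries with $\min(j(a),j(b))=j$. The vectors $u_a$ and $u_b$ are fixed by $I-\Pi_j$ and lie in clusters of level $j$ at distance at least $(\eta-1)h_j$. By Lemma 3.1, these entries form a matrix of norm $\lesssim\alpha_j(\eta-1)$. Summing over $j$ proves the accuracy.

The counts are those of [12]. They hold because, by (G1), an index $a$ has $\mathcal O(1)$ neighbors on each level $j\le j(a)$. $\square$

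### 3.2. Construction of expander samplets

The logarithm in $|\mathcal P_\eta|$ is the number of levels. To reduce it, we merge many levels into one. The two-scale matrices then become large, and a fine samplet would interact with all samplets of each ancestor. The next lemma provides two-scale matrices for which, on average, only boundedly many of these interactions matter.

We use the theorem of Marcus, Spielman and Srivastava [17]: for all integers $n\ge1$ and $t\ge3$, there is an average $A$ of $t$ permutation matrices of order $n$ with $\|A-\mathbf 1\mathbf 1^\top/n\|\le2\sqrt{t-1}/t$.

**Lemma 3.3.** *Let $0<\gamma<1$ and $p\ge2$. There are $S,G\in\mathbb R^{p\times(p-1)}$ with zero column sums such that*
$$\begin{bmatrix}S&-G\\G&S\end{bmatrix}$$
*has orthonormal columns, $\|G\|\le\gamma$, $\||S|\|\le4$, and $S$ has $\mathcal O(\gamma^{-4}p)$ nonzero entries.*

*Proof.* Put $n=p-1$, $E=\mathbf 1\mathbf 1^\top/n$ and $\lambda=\gamma^2/8$. For a doubly stochastic matrix $A$ of order $n$, let
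$$H(A):=\begin{bmatrix}p^{-1/2}\mathbf 1^\top\\ I-(1+p^{-1/2})A\end{bmatrix}.$$
Its column sums vanish and $\||H(A)|\|\le4$. Moreover,
$$H(E)^\top H(E)=I+\big(\tfrac np+\tfrac1p-1\big)E=I.$$

Choose $A$ with $\mathcal O(\lambda^{-2})$ nonzero entries per row and $\|A-E\|\le\lambda$. Then $\|H(A)-H(E)\|\le2\lambda$, so the singular values of $S:=H(A)/(1+2\lambda)$ lie in $[1-4\lambda,1]$.

Let $S=VT$ be the polar decomposition and set $G:=V(I-T^2)^{1/2}$. The range of $G$ lies in that of $S$, and $\|G\|^2\le8\lambda=\gamma^2$. Finally, $S^\top S+G^\top G=I$, and $S^\top G$ is symmetric. $\square$

**Stages.** Fix $\eta\ge2$ and $\gamma=1/\eta$. Choose an integer $e_*\ge6$ with $2^{e_*}\sim(C_1\eta)^{3d}$, where $C_1$ is a sufficiently large constant, and suppose that $J>e_*$. Starting from $J$, apply the map $e\mapsto\lceil2e/3\rceil$ until the value is at most $e_*$, and then append $0$. This gives
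$$0=e_0<e_1\le e_*<e_2<\dots<e_k=J,\qquad k\lesssim\log J.$$

The clusters of level $j_i:=J-e_i$ are called clusters of *stage* $i$. They have $2^{e_i}$ sites. We put
$$H_i:=h_{j_i},\qquad P_i:=\Pi_{j_i},\qquad\Delta_i:=P_i-P_{i+1},\qquad\delta_i:=e_{i+1}-e_i .$$
For $i\ge1$, we have $\delta_i=\lfloor e_{i+1}/3\rfloor\le e_i/2$. Therefore
$$\sum_{i\ge1}2^{\delta_i-e_i}\lesssim1,\qquad\sum_{i\ge1}\frac{H_i}{H_{i+1}}=\sum_{i\ge1}2^{-\delta_i/d}\lesssim\frac1{C_1\eta}. \tag{3.2}$$

The new basis consists of the normalized constant vector and of an orthonormal basis $U_i$ of the range of each $\Delta_i$, $0\le i<k$. The columns of $U_i$ are the *samplets of stage $i$*. Each is supported in one cluster of stage $i+1$. For $i=0$, any such basis will do.

**Cells and partners.** Let $i\ge1$ and let $\tau$ be a cluster of stage $i+1$. Its descendants $s_0$ levels below are called *cells*. Put $\rho_i:=2^{-s_0/d}H_{i+1}$.

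By (G1), each cell is closer than $\rho_i$ to a number of cells that is bounded independently of $s_0$. We fix $s_0\ge2$ such that this number is at most $2^{s_0-1}$. In the graph joining cells of $\tau$ at distance at least $\rho_i$, every vertex is then adjacent to at least half of all vertices. By Dirac's theorem [7], this graph has a Hamiltonian cycle, and hence a perfect matching. Thus every cell $\sigma$ gets a partner $\sigma^*\subset\tau$ with
$$\operatorname{dist}(\sigma,\sigma^*)\ge\rho_i\ge2(\eta+1)H_i. \tag{3.3}$$
The second inequality holds by (3.2) if $C_1$ is large.

**Two-scale matrices.** Each cell consists of $p=2^{\delta_i-s_0}\ge2$ clusters of stage $i$. Let the columns of $\Phi_\sigma$ be their normalized indicator vectors. For each pair of partners, we take as samplets the columns of
$$\Phi_\sigma S+\Phi_{\sigma^*}G\qquad\text{and}\qquad\Phi_{\sigma^*}S-\Phi_\sigma G .$$
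We add an orthonormal basis of the vectors on $\tau$ which have mean zero and are constant on cells. This gives $2^{s_0}(p-1)+2^{s_0}-1=2^{\delta_i}-1$ orthonormal vectors, as required.

Let $\Phi_i$ contain the normalized indicators of all clusters of stage $i$. Then $U_i=\Phi_iS_i+\Phi_iG_i$, where $G_i$ collects the blocks $\pm G$ and $S_i$ collects everything else. By Lemma 3.3,
$$\||S_i|\|\lesssim1,\quad\operatorname{nnz}(S_i)\lesssim\eta^4\,2^{j_i},\quad\|G_i\|\le1/\eta,\quad\Delta_i\Phi_iG_i=\Phi_iG_i. \tag{3.4}$$
Accordingly, each samplet splits as $u_b=u_b'+u_b''$ into a sparse part and a tail. If $u_b''\neq0$, then $u_b'$ lives in a cell and $u_b''$ in its partner.

### 3.3. Matrix compression

The pattern $\mathcal P$ consists of the following pairs and their transposes.

* **(P1)** All pairs involving the constant vector.
* **(P2)** Two samplets of the same stage $i$ whose supporting clusters of stage $i+1$ have distance less than $\eta H_{i+1}$.
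* **(P3)** A samplet $u_b$ of stage $i\ge1$ and a samplet $u_a$ of lower stage, provided that $(S_i)_{\nu'b}\neq0$ for some $\nu'$ with $\operatorname{dist}(\nu,\nu')<\eta H_i$. Here $\nu$ is the cluster of stage $i$ that supports $u_a$.

**Theorem 3.4.** *For $0<\varepsilon<1$ and $N=2^J\ge4$, there is a format with accuracy $\varepsilon$ on $\mathcal K$ and*
$$|\mathcal P|\lesssim\big(\varepsilon^{-4d}+\varepsilon^{-d-4}\log\log N\big)N.$$
*The matrices $U$ and $U^\top$ can be applied in $\mathcal O(\varepsilon^{-3d}N)$ operations.*

*Proof.* We take $\eta=C/\varepsilon$. If $J\le e_*$, then $U=I$ with the full pattern suffices. Otherwise we use the format above.

*Cost.* Rule (P1) contributes $\mathcal O(N)$ pairs. By (G1), rule (P2) contributes $\lesssim\eta^dN2^{\delta_i-e_i}$ pairs on stage $i$, which sums to $\lesssim\eta^{4d}N$. A cluster of stage $i$ supports fewer than $2^{e_i}$ samplets of lower stages. Hence (P3) contributes
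$$\lesssim2^{e_i}\eta^d\operatorname{nnz}(S_i)\lesssim\eta^{d+4}N$$
pairs on each of the $\mathcal O(\log\log N)$ stages. Applying the two-scale matrices as dense matrices costs $\mathcal O(N2^{\delta_i-e_i})$ on stage $i$.

It remains to prove $\|R(K)\|\lesssim1/\eta$ for $K\in\mathcal K$.

*Equal stages.* By Lemma 3.1, the discarded entries within stage $i$ form a matrix of norm at most $\alpha_{j_{i+1}}(\eta)$. Their total contribution is $\lesssim1/\eta$.

*Different stages.* By symmetry, it suffices to treat the pairs $(a,b)$ in which $a$ has the lower stage. On these pairs, the error equals $E_1+E_2-E_3$, where

* $E_1$ has the entries $u_a^\top Ku_b'$ for $(a,b)\notin\mathcal P$,
* $E_2$ has the entries $u_a^\top Ku_b''$ for all such pairs,
* $E_3$ has the entries $u_a^\top Ku_b''$ for $(a,b)\in\mathcal P$,

and all other entries are zero. Note that the samplets of stages below $i$ form an orthonormal basis of the range of $I-P_i$.

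Consider $E_1$ and a column $b$ of stage $i$. Whether $(a,b)$ is discarded depends only on $b$ and on the cluster $\nu$ of stage $i$ supporting $u_a$. If it is discarded, then by (P3) and Lemma 3.1, the entries of column $b$ belonging to $\nu$ have Euclidean norm at most
$$\sum_{\nu':\,\operatorname{dist}(\nu,\nu')\ge\eta H_i}\alpha(\nu,\nu')\,|(S_i)_{\nu'b}|.$$
Consequently, $\|E_1\|\le\sum_i\alpha_{j_i}(\eta)\,\||S_i|\|\lesssim1/\eta$.

For $E_2$, let $v=(v_i)_i$ be a coefficient vector and put $f:=\sum_{i\ge1}\Phi_iG_iv_i$. By (3.4), we have $\Delta_if=\Phi_iG_iv_i$ and $\|f\|\le\|v\|/\eta$. Moreover,
$$UE_2v=\sum_i(I-P_i)K\Delta_if=Kf-\sum_iP_iK\Delta_if .$$
Lemma A.1 now gives $\|E_2\|\lesssim1/\eta$.

For $E_3$, consider a retained pair with $b$ of stage $i$, with $u_a$ supported in $\nu$ and $u_b'$ supported in the cell $\sigma$. Then $\operatorname{dist}(\nu,\sigma)<\eta H_i$, so (3.3) implies $\operatorname{dist}(\nu,\sigma^*)\ge\rho_i/2$. By (3.1) and $\|G\|\le1$, the squares of all entries of $E_3$ belonging to $(\nu,\sigma)$ add up to at most
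$$\|(I-P_i)K_{\nu\sigma^*}\|_F^2\le|\nu|\,|\sigma^*|\Big(\frac{2H_i}{\rho_i}\,\omega(\rho_i/2)\Big)^2 .$$
We sum over $\nu\subset\tau'$ and $\sigma\subset\tau$ for two clusters $\tau',\tau$ of stage $i+1$. By (2.1), the resulting block has Frobenius norm $\lesssim H_i/H_{i+1}$. It vanishes unless $\operatorname{dist}(\tau',\tau)<\eta H_i\le H_{i+1}$, so each block row and block column has $\mathcal O(1)$ nonzero blocks. Hence (3.2) gives $\|E_3\|\lesssim\sum_{i\ge1}H_i/H_{i+1}\lesssim1/\eta$. $\square$

### 3.4. Optimality

We first introduce test matrices. For $1\le l\le L$, partition $\Omega$ into half-open cubes $Q$ of side $4^{-l}$, and put $n_l:=4^{-ld}N$. The *core* of $Q$ is the union of its $2^d$ central subcubes of side $4^{-l-1}$. We choose $L\sim\log N$ such that $n_L\sim1$ and all cubes and cores of scale $l\le L$ contain $\sim n_l$ sites.

Fix a smooth bump with values in $[0,1]$ which is supported in the interior of a cube and equals one on its core. Rescaling it to $Q$, restricting it to $X$ and normalizing gives a unit vector $\varphi_Q\ge0$. Its entries are $\lesssim n_l^{-1/2}$, and they are $\sim n_l^{-1/2}$ on the core. As scale $L+1$, we take the singletons $Q=\{x\}$, with $n_{L+1}:=1$ and the coordinate vectors as $\varphi_Q$. These too are restrictions of disjoint bumps, of width $\sim N^{-1/d}$.

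For $|s_Q|\le1$, we have
$$T_l(s):=\sum_{Q\text{ of scale }l}s_Q\,\varphi_Q\varphi_Q^\top\in C\mathcal K, \tag{3.5}$$
with the majorant $Cn_l^{-1}$ on $[0,C4^{-l}]$ and zero beyond. In particular, $C\mathcal K$ contains all diagonal contractions.

For a format $(U,\mathcal P)$, let $\deg b:=\#\{a:(a,b)\in\mathcal P\}$. The next lemma shows that basis vectors of small degree are localized, up to an error that is small in the spectral norm.

**Lemma 3.5.** *If $(U,\mathcal P)$ has accuracy $\varepsilon$ on $\mathcal K$, there is a matrix $\tilde U=[\tilde u_1,\dots,\tilde u_N]$ with $\|U-\tilde U\|\lesssim\varepsilon$ and $\|\tilde u_b\|_1^2\le\deg b$.*

*Proof.* Let $D$ be diagonal with random signs, and put $\tilde U:=\mathbb E\,DU[D^U]_{\mathcal P}$. Since $DUD^U=U$, we have $U-\tilde U=\mathbb E\,DUR(D)$, whose norm is $\lesssim\varepsilon$. Computing the expectation gives
$$\tilde U_{xb}=W_{xb}U_{xb},\qquad W_{xb}:=\sum_{a:\,(a,b)\in\mathcal P}U_{xa}^2\in[0,1].$$
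Thus $\|\tilde u_b\|_1^2\le\sum_xW_{xb}^2\le\sum_xW_{xb}=\deg b$. $\square$

**Theorem 3.6.** *For sufficiently small $\varepsilon$ and large $N$, every format with accuracy $\varepsilon$ on $\mathcal K$ satisfies $|\mathcal P|\gtrsim N\log\log N$.*

*Proof.* We may assume $|\mathcal P|\le N\log N$. Fix a scale $l\le L$ with $n:=n_l\ge\log^2N$. Split the indices into
$$V_0=\{\deg\le n^{1/4}\},\qquad V_1=\{n^{1/4}<\deg\le n^2\},\qquad V_2=\{\deg>n^2\}.$$
We shall prove that $\sum_{b\in V_1}\deg b\gtrsim N$.

Let $\Psi$ have $t$ distinct vectors $\varphi_Q$ of scale $l$ as its columns. Their supports are disjoint, so $\|\Psi^\top\tilde u_b\|\lesssim n^{-1/2}\|\tilde u_b\|_1$. For the columns $U_V$ of $U$ with indices in any set $V$, Lemma 3.5 gives
$$\|U_V^\top\Psi\|_F\lesssim\varepsilon\sqrt t+\Big(\frac1n\sum_{b\in V}\deg b\Big)^{1/2}. \tag{3.6}$$

Fix a cube $Q$ and let $v=U^\top\varphi_Q$. At most $n^{1/2}$ indices $b\in V_0$ have $v_b^2\ge n^{-1/2}$. By (3.6) with $t=1$, the part of $v$ on these indices has norm $\lesssim\varepsilon+n^{-1/8}$. Let $w$ be the part of $v$ on the remaining indices of $V_0$. Then
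$$\|w\|^4=\sum_{(a,b)\in\mathcal P}w_a^2w_b^2+w^\top R(\varphi_Q\varphi_Q^\top)w\le\big(n^{1/4}n^{-1/2}+C\varepsilon\big)\|w\|^2 .$$
Hence $\|U_{V_0}^\top\varphi_Q\|^2\lesssim\varepsilon+n^{-1/4}$, and this quantity is at most $1/4$ for small $\varepsilon$ and large $N$.

Now let $\Psi$ contain all $N/n$ vectors of scale $l$. We have just shown that $\|U_{V_0}^\top\Psi\|_F^2\le N/(4n)$. Also,
$$\|U_{V_2}^\top\Psi\|_F^2\le|V_2|\le\frac{N\log N}{n^2}\le\frac N{4n}.$$
Therefore $\|U_{V_1}^\top\Psi\|_F^2\ge N/(2n)$, and (3.6) yields $\sum_{b\in V_1}\deg b\gtrsim N$.

The intervals $(n^{1/4},n^2]$ belonging to $n$ and to $n'\ge n^8$ are disjoint. We can choose $\gtrsim\log\log N$ such values among the $n_l\ge\log^2N$. Since $|\mathcal P|=\sum_b\deg b$, the claim follows. $\square$

**Remark 3.7.** A change of basis is needed in Theorem 3.4. Lemma 3.5 gives $1-C\varepsilon\le u_b^\top\tilde u_b\le\|u_b\|_\infty\sqrt{\deg b}$, and hence $|\mathcal P|\gtrsim\sum_b\|u_b\|_\infty^{-2}$ for small $\varepsilon$. Under the usual wavelet normalization, level $j$ has $\sim2^j$ vectors with $\|u_b\|_\infty^2\lesssim1/m_j$. Such a basis, the Haar samplets for example, needs $\gtrsim N\log N$ entries with any pattern.

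## 4. Matrix algebra

### 4.1. Multiplication

Let $\varphi_{l,x}$ be the vector $\varphi_Q$ for the cube $Q\ni x$ of scale $l$. For $l>l'$, we have $\varphi_{l,x}^\top\varphi_{l',x}\lesssim(n_l/n_{l'})^{1/2}$. For fixed $x$, the Gram matrix of these vectors therefore has bounded row sums, which gives
$$\sum_{l=1}^{L+1}(u^\top\varphi_{l,x})^2\lesssim\|u\|^2. \tag{4.1}$$

**Theorem 4.1.** *Let $\varepsilon$ be sufficiently small and $N$ large. Assume that $(U,\mathcal P)$ has accuracy $\varepsilon$ on $\mathcal K^2$, or that for every $A\in\mathcal K^2$ some matrix supported on $\mathcal P$ approximates $A^U$ with relative Frobenius error at most $\varepsilon$. Then*
$$|\mathcal P|\gtrsim N\log N,\qquad\operatorname{mult}(\mathcal P)\gtrsim N\log^2N .$$

*Proof.* For $l'<l\le L+1$ and random signs $s$, consider
$$A:=T_l(s)T_{l'}(\mathbf 1)=\sum_{Q\subset Q'}s_Q\,(\varphi_Q^\top\varphi_{Q'})\,\varphi_Q\varphi_{Q'}^\top,$$
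where $Q$ and $Q'$ have scales $l$ and $l'$. This is a contraction of rank at most $N/n_{l'}$. We claim that
$$\|R(A)\|_F^2\lesssim\varepsilon N/n_{l'}.$$
Under the first assumption, this follows from $\|R(A)\|_F^2=\operatorname{tr}(R(A)^\top A^U)\le\|R(A)\|\operatorname{rank}A$. Under the second, it holds because truncation is the best approximation on $\mathcal P$ in the Frobenius norm.

Taking expectations, we obtain
$$\sum_{Q\subset Q'}(\varphi_Q^\top\varphi_{Q'})^2\sum_{(a,b)\notin\mathcal P}(u_a^\top\varphi_Q)^2(u_b^\top\varphi_{Q'})^2\lesssim\frac{\varepsilon N}{n_{l'}}. \tag{4.2}$$

For each site $x$ and scale $l$, draw an index $a_l(x)$ independently, with $\mathbb P(a_l(x)=a)=(u_a^\top\varphi_{l,x})^2$. Let $\Lambda(x)$ be the set of scales $l\le L$ at which $x$ lies in the core of its cube.

If $l'\in\Lambda(x)$ and $l>l'$, the whole cube of scale $l$ containing $x$ lies in that core. Hence $(\varphi_{l,x}^\top\varphi_{l',x})^2\gtrsim n_l/n_{l'}$. As this cube holds $\lesssim n_l$ sites, (4.2) implies
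$$\sum_{x:\,l'\in\Lambda(x)}\mathbb P\big((a_l(x),a_{l'}(x))\notin\mathcal P\big)\lesssim\varepsilon N. \tag{4.3}$$

We have $\sum_x|\Lambda(x)|\gtrsim NL$. For small $\varepsilon$, (4.3) and (4.1) thus give
$$NL\lesssim\sum_x\sum_{l\in\Lambda(x)}\mathbb P\big((a_{L+1}(x),a_l(x))\in\mathcal P\big)\le\sum_{(a,b)\in\mathcal P}\sum_xU_{xa}^2\sum_l(u_b^\top\varphi_{l,x})^2\lesssim|\mathcal P| .$$

By convexity, there are $\gtrsim NL^2$ triples $(x,l,l')$ with $l'<l$ and $l,l'\in\Lambda(x)$. Call such a triple good if $a_{L+1}(x)$, $a_l(x)$ and $a_{l'}(x)$ are pairwise adjacent in $\mathcal P$. Applying (4.3) to each of the three pairs shows that the expected number of triples that are not good is $\lesssim\varepsilon NL^2$. So the expected number of good triples is $\gtrsim NL^2$. On the other hand, it is at most
$$\sum_{(a,b,c)}\sum_xU_{xa}^2\sum_l(u_b^\top\varphi_{l,x})^2\sum_{l'}(u_c^\top\varphi_{l',x})^2\lesssim\operatorname{mult}(\mathcal P),$$
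where $(a,b,c)$ runs through the triples counted by $\operatorname{mult}(\mathcal P)$. $\square$

In [12], small entries are also removed a posteriori, so that the pattern depends on the matrix. In the relative Frobenius norm, this does not remove the logarithm either.

**Theorem 4.2.** *There is $c>0$ with the following property. For large $N$ and every orthogonal $U$, there are positive semidefinite $K,K'\in\mathcal K$ with $KK'\ne0$ such that*
$$\|(KK')^U-M\|_F\ge c\,\|KK'\|_F$$
*for every matrix $M$ with at most $cN\log N$ nonzero entries.*

*Proof.* With random signs $s_x$ and $s'_l$, let $D=\operatorname{diag}(s)$, $F=\sum_{l\le L}s'_l\sqrt{n_l}\,T_l(\mathbf 1)$ and $Z=(DF)^U$. Then
$$Z_{ab}=\sum_{x,l}s_xs'_l\,U_{xa}\sqrt{n_l}\,\varphi_{l,x}(x)\,(u_b^\top\varphi_{l,x}).$$
It follows that $\mathbb E\|Z\|_F^2=NL$, and (4.1) gives $\mathbb EZ_{ab}^2\lesssim1$. Applying Khintchine's inequality in each of the two families of signs yields $\mathbb EZ_{ab}^4\le9(\mathbb EZ_{ab}^2)^2$. Hence $\mathbb E\sum_{a,b}Z_{ab}^4\lesssim NL$.

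By the Cauchy–Schwarz inequality, the $t$ largest squared entries have expected sum $\lesssim\sqrt{tNL}$. This sum is at most $NL/2$ if $t$ is a small multiple of $NL$. So for some choice of signs, $Z$ has Frobenius distance at least $\sqrt{NL/2}$ from all matrices with $t$ nonzero entries.

Split $D=D_+-D_-$ and $F=F_+-F_-$ according to these signs. One of the four matrices $(D_\pm F_\pm)^U$ has distance at least $\frac14\sqrt{NL/2}$ from all matrices with $t/4$ nonzero entries. Since $T_l(\mathbf 1)$ is an orthogonal projection of rank $N/n_l$,
$$\|D_\pm F_\pm\|_F^2\le\sum_{l,l'}\sqrt{n_ln_{l'}}\,\frac N{\max(n_l,n_{l'})}\lesssim NL .$$
Both factors are positive semidefinite, and by (3.5), positive multiples of them lie in $\mathcal K$. $\square$

### 4.2. Longer products and inverses

**Theorem 4.3.** *For sufficiently small $\varepsilon$, every format with accuracy $\varepsilon$ on $\mathcal K^3$ satisfies $|\mathcal P|\ge N^2/6$. The same holds for accuracy $\varepsilon$ on the matrices $(K+\mu I)^{-1}$ with positive semidefinite $K\in\mathcal K$, if $\varepsilon$ is sufficiently small depending also on $\mu>0$.*

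*Proof.* Let $E=\mathbf 1\mathbf 1^\top/N\in C\mathcal K$. We first show that $\|R(DED)\|\le1/2$ for all diagonal sign matrices $D$. For $\mathcal K^3$, this is immediate.

For inverses, choose $c>0$ such that $D'$ and $D'+cE$ lie in $\mathcal K$ for all diagonal $D'$ with entries in $[0,c]$. Then $M=(D'+\mu I)^{-1}$ ranges over all diagonal matrices with entries in
$$[1/(\mu+c),\,1/\mu]=:[t_0-t_1,\,t_0+t_1].$$
The Sherman–Morrison formula reads
$$M-(D'+cE+\mu I)^{-1}=\frac c{1+c\operatorname{tr}(ME)}\,MEM .$$
Hence $\|R(MEM)\|\le C_\mu\varepsilon$. With $M_\pm=t_0I\pm t_1D$, we have
$$2t_1^2\,DED=M_+EM_++M_-EM_--2t_0^2E,$$
which proves the claim for small $\varepsilon$.

Now $(DED)^U=vv^\top$ with the unit vector $v=N^{-1/2}U^\top D\mathbf 1$. Therefore
$$\sum_{(a,b)\in\mathcal P}v_a^2v_b^2=1-v^\top R(DED)v\ge\tfrac12 .$$
For random signs, $\mathbb Ev_a^4\le3/N^2$, and so $\mathbb Ev_a^2v_b^2\le3/N^2$. Taking expectations completes the proof. $\square$

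### 4.3. Sparse selected inversion

Even when the inverse is not compressible, its entries on the pattern are of interest, as is the factorization itself. We first prove the rates observed in [12].

**Proposition 4.4.** *For $d\ge2$, the S-format satisfies $\operatorname{chol}(\mathcal P_\eta)\lesssim N^{3-3/d}$. The constant depends on $\eta$ and on the number of vanishing moments.*

*Proof.* Let $\Omega_a$ be the closed $\eta h_{j(a)}$-neighborhood of $B_{\nu_a}$ in $\Omega$. Let $\tau(a)$ be the smallest cluster whose box contains $\Omega_a$ in its interior relative to $\Omega$. If $(a,b)\in\mathcal P_\eta$, then $\Omega_a$ meets $\Omega_b$, so $\tau(a)$ and $\tau(b)$ are nested. We eliminate the indices by decreasing level of $\tau(a)$.

A later index $b$ occurs in column $a$ of the factor only if a path leads from $a$ to $b$ through indices eliminated before $a$, see [20]. By induction along the path, all its intermediate indices $c$ satisfy $\tau(c)\subset\tau(a)$. Hence $b\in F(\tau(a))$, where
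$$F(\tau):=\{b:\ \Omega_b\text{ meets }B_\tau\text{ but does not lie in the interior of the box of a son of }\tau\}.$$
Also $a\in F(\tau(a))$. Consequently, $\sum_ac_a^2\le\sum_\tau|F(\tau)|^3$.

Let $\tau$ have level $j$. By (G1), $F(\tau)$ contains $\mathcal O(1)$ indices of each level $l\le j$. For $l>j$, the convex set $\Omega_b$ must meet the boundary of a son's box, and (G1) and (G2) leave $\mathcal O(2^{(l-j)(1-1/d)})$ indices. Thus $|F(\tau)|\lesssim J+m_j^{1-1/d}$. Since $3-3/d>1$,
$$\sum_\tau|F(\tau)|^3\lesssim NJ^3+\sum_j2^jm_j^{3-3/d}\lesssim N^{3-3/d}.\qquad\square$$

For the lower bound, we show that a separator of the pattern induces a separator of the data sites, whatever the basis is.

**Theorem 4.5.** *Let $d\ge2$, let $\varepsilon$ be sufficiently small and $N$ large. Every format with accuracy $\varepsilon$ on $\mathcal K$ satisfies $\operatorname{chol}(\mathcal P)\gtrsim N^{3-3/d}$.*

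*Proof.* Fix an elimination order and let $w=\max_ac_a$. The indices of a column form a clique in the filled graph, so $\sum_ac_a^2\ge w^3/3$. The graph $\mathcal P$ has treewidth less than $w$. Hence [19] there is a partition $V_0\cup V_1\cup V_2$ of the indices with $|V_0|\le w$, with $|V_1|,|V_2|\le2N/3$, and with no edge between $V_1$ and $V_2$. It suffices to prove $w\gtrsim N^{1-1/d}$, and we may assume $w\le N/48$.

*Transfer to the sites.* Let $\Theta_i:=\sum_{a\in V_i}u_au_a^\top$. For $K\in\mathcal K$, the block $V_1\times V_2$ of $K^U$ is a block of $R(K)$. Thus $\|\Theta_1K\Theta_2\|\le\varepsilon$. Averaging over diagonal sign matrices $D$ gives
$$\|\Theta_1\operatorname{diag}(\Theta_2)\Theta_1\|=\|\mathbb E\,\Theta_1D\Theta_2D\Theta_1\|\lesssim\varepsilon^2,$$
and likewise with the indices $1$ and $2$ exchanged.

Partition $X=X_0\cup X_1\cup X_2$ such that $(\Theta_i)_{xx}\ge1/3$ on $X_i$, and let $I_i$ be the coordinate projection onto $X_i$. Then
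$$|X_0|\le3w,\qquad\|I_2\Theta_1\|+\|I_1\Theta_2\|\lesssim\varepsilon .$$
In particular, $I-I_2$ is injective on the range of $\Theta_1$. So $|X_1|\ge|V_1|-|X_0|\ge N/3-4w\ge N/4$, and similarly $|X_2|\ge N/4$.

Furthermore, $I_1KI_2$ differs from $I_1(\Theta_1+\Theta_2)K(\Theta_1+\Theta_2)I_2$ by a matrix of rank at most $2w$. The latter product has norm $\lesssim\varepsilon$. Hence, for every $K\in\mathcal K$,
$$I_1KI_2\text{ has at most }2w\text{ singular values larger than }C\varepsilon. \tag{4.4}$$

*A kernel on the interface.* Divide $\Omega$ into $\sim N$ congruent cubes, each containing at least one and at most $\mathcal O(1)$ sites. We claim that there are $\gtrsim N^{1-1/d}$ pairs $(x,y)$ with $x\in X_1$, $y\in X\setminus X_1$ and $\|x-y\|\le\rho$, for some $\rho\sim N^{-1/d}$.

This is clear if half of the cubes meeting $X_2$ also meet $X_1$. Otherwise, the cubes meeting $X_1$ and the remaining cubes both number $\gtrsim N$. By the edge-isoperimetric inequality in the grid [3], the two families then have $\gtrsim N^{1-1/d}$ common faces, which proves the claim.

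Each site belongs to $\mathcal O(1)$ of these pairs. We discard the $\mathcal O(w)$ pairs with $y\in X_0$. From the rest, we select greedily $t\ge cN^{1-1/d}-Cw$ pairs $(x_i,y_i)$ whose first points are more than $4\rho$ apart.

Let $\psi_i$ be a smooth bump which equals one on the ball of radius $\rho$ about $x_i$ and vanishes outside the ball of radius $2\rho$. The matrix of the kernel $\sum_i\psi_i(x)\psi_i(y)$ lies in $C\mathcal K$. Its submatrix with rows $x_i$ and columns $y_i$ is the identity of order $t$. For small $\varepsilon$, (4.4) forces $t\le2w$, and hence $w\gtrsim N^{1-1/d}$. $\square$

**Remark 4.6.** All test kernels are infinitely differentiable and are differences of positive semidefinite kernels of the same kind. By linearity, the lower bounds persist if only smooth positive semidefinite kernels are admitted. They do rely on uniformity over nonstationary kernels with correlation lengths down to the mesh size. In particular, Theorem 4.3 does not contradict the compressibility of the inverse of one fixed pseudodifferential operator, which is the situation of the calculus in [12].

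## 5. Conclusion

We have determined the optimal sparsity of orthonormal formats for the class $\mathcal K$ on $N=2^J$ quasi-uniform sites, at fixed small spectral accuracy. One, two and three factors require of order $N\log\log N$, $N\log N$ and $N^2$ entries. The logarithm in the S-format is thus not needed for compression, but it is needed for multiplication. For $d\ge2$, no format makes classical selected inversion log-linear, and the same applies to contour integral methods built on it.

The constants in Theorem 3.4 are large, and we do not claim a gain at practical accuracies. The bounds on operations concern the classical product and elimination, and do not cover fast matrix multiplication. We have not determined the sharp dependence on $\varepsilon$, nor the optimal sparsity in the spectral norm when the retained coefficients may be modified.

## Appendix A. Triangular truncation

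We use the dyadic Carleson embedding theorem [18] in the following form. Suppose that numbers $c_\nu\ge0$, indexed by the clusters, satisfy $\sum_{\nu\subset\tau}c_\nu\le M|\tau|$ for every cluster $\tau$. Then $\sum_\nu c_\nu\bar g_\nu^2\le4M\|g\|^2$ for all $g\in\mathbb R^X$, where $\bar g_\nu$ is the mean of $g$ on $\nu$.

**Lemma A.1.** *With the projections of Section 3.2, $\|\sum_iP_iK\Delta_i\|\lesssim1$ for all $K\in\mathcal K$, uniformly in the choice of the stages.*

*Proof.* Split the entries of $K$ according to $h_{l+1}<\|x-y\|\le h_l$ for $l<J$, and $\|x-y\|\le h_J$ for $l=J$. By (2.1) and $\omega(0)\le1$, it suffices to treat a matrix $A$ with $|A_{xy}|\le1/m_l$ which vanishes for $\|x-y\|>h_l$. Such a matrix satisfies $\||A|\|\lesssim1$.

*Stages with $j_{i+1}\ge l$.* Here $P_i$ and $\Delta_i$ act separately on each cluster of level $l$. The $\Delta_i$ are mutually orthogonal, so each block satisfies
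$$\Big\|\sum_iP_iA_{\nu\nu'}\Delta_i\Big\|_F^2=\sum_i\|P_iA_{\nu\nu'}\Delta_i\|_F^2\le\|A_{\nu\nu'}\|_F^2\le1 .$$
By (G1), each block row and block column has $\mathcal O(1)$ nonzero blocks. These stages therefore contribute $\mathcal O(1)$.

*Stages with $j_{i+1}<l<j_i$.* There is at most one, and it contributes at most $\|A\|$.

*Stages with $j_i\le l$.* Let $z=A\mathbf 1$ and $D=\operatorname{diag}(z)$, so that $\|z\|_\infty\lesssim1$. For $f_i=\Delta_if$, we have
$$\big((A-D)f_i\big)(x)=\sum_yA_{xy}\big(f_i(y)-f_i(x)\big).$$
The vector $f_i$ is constant on the clusters of stage $i$. Hence only sites within $h_l$ of the boundary of their box contribute. By (G2),
$$\|(A-D)f_i\|\lesssim(h_l/H_i)^{1/2}\|f_i\|,$$
and these factors have a bounded sum.

It remains to bound $\sum_iP_iD\Delta_i$ over the same stages. Products of vectors are taken pointwise. Since $f_i$ is orthogonal to $(P_{i+1}z)(P_{i+1}g)$, we have for every $g$ that
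$$\langle P_iDf_i,g\rangle=\langle f_i,(P_iz)(P_ig)\rangle=\langle f_i,(P_{i+1}z)(\Delta_ig)\rangle+\langle f_i,(\Delta_iz)(P_ig)\rangle .$$
The first terms sum to at most $\|z\|_\infty\|f\|\|g\|$ in modulus.

For the second terms, put $c_\nu:=\|(\Delta_iz)|_\nu\|^2$ if $\nu$ is a cluster of stage $i<k$, and $c_\nu:=0$ otherwise. If $\tau$ has stage $i$, then $c_\tau\le4\|z\|_\infty^2|\tau|$. By orthogonality, the lower stages inside $\tau$ contribute at most $\|z\|_\infty^2|\tau|$. Every other cluster is a union of the maximal stage clusters it contains. The Carleson condition therefore holds with $M=5\|z\|_\infty^2$, and
$$\sum_i\|(\Delta_iz)(P_ig)\|^2\le\sum_\nu c_\nu\bar g_\nu^2\lesssim\|g\|^2 .$$
The Cauchy–Schwarz inequality completes the proof. $\square$
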